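# The price of a Metropolis adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis adjustment makes a Markov chain preserve its target, whether or not the target satisfies the assumptions for which the chain was tuned. We determine what this guarantee costs in high dimension. Every algorithm that provides it needs $d^{1/4-o(1)}$ queries to mix from a warm start on some smooth log-concave target with condition number two. This holds for all proposals, auxiliary variables and acceptance rules, whereas $d^{o(1)}$ queries are known to suffice without the guarantee. Conversely, we construct an adjusted, Gaussian-perturbed Langevin method that mixes from a warm start in $\widetilde{\mathcal O}(d^{1/4})$ queries, with polylogarithmic dependence on the accuracy, even when the potential has a nonsmooth convex part.

## 1 Introduction

Algorithms for sampling from a density $p_V\propto e^{-V}$ on $\mathbb R^d$ offer two kinds of guarantee. A discretized diffusion is accurate provided that $V$ is as regular as its user believes. A Metropolis-adjusted chain leaves $p_V$ invariant for every $V$, and regularity affects only its speed. We call any algorithm with this invariance property *adjusted*. Examples include the Metropolis-adjusted Langevin algorithm (MALA), Hamiltonian Monte Carlo (HMC), slice samplers, and multiple-try and delayed-rejection schemes.

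Chatterji et al. (2020) gave a guarantee of the first kind for potentials $\bar U=U+\psi$. Here $\psi$ is smooth and strongly convex, and $U$ is convex with $\alpha$-Hölder subgradients. The case $\alpha=0$ includes nonsmooth Lipschitz penalties. Their Perturbed Langevin Monte Carlo algorithm is
$$x_{i+1}=x_i-\eta\nabla\bar U(x_i+\mu\omega_i)+\sqrt{2\eta}\,\xi_i,\tag{P-LMC}$$
with independent standard Gaussian vectors $\omega_i,\xi_i$. It reaches Wasserstein error $\varepsilon$ in $\widetilde{\mathcal O}(d^{(5-3\alpha)/2}\varepsilon^{-4/(1+\alpha)})$ steps. They closed by asking whether a Metropolis adjustment could make it faster.

Recent work gives this question a second side. For smooth, well-conditioned targets there is now a sampler that uses $d^{o(1)}$ queries (OpenAI, 2026), far fewer than any known adjusted algorithm. We therefore ask:

<p align="center"><i>How fast can an adjusted sampler be, and does nonsmoothness slow it down?</i></p>

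**Main Theorem (Informal).** *The optimal dimension exponent of adjusted sampling from a warm start is $1/4$.*

1. *Every adjusted algorithm needs $d^{1/4-o(1)}$ queries to reach constant total variation error on some potential with $\frac23I\preceq\nabla^2V\preceq\frac43I$. This remains true if queries return derivatives up to any fixed order.*
2. *Let $U$ be convex and $(L,\alpha)$-weakly smooth, and let $\psi$ be $m$-smooth and $\lambda$-strongly convex. An adjusted variant of (P-LMC) with momentum reaches total variation error $\varepsilon$ with*
$$\widetilde{\mathcal O}\Big(\sqrt{m/\lambda}\;d^{1/4}+L^{\frac1{1+\alpha}}d^{\frac{\alpha}{2(1+\alpha)}}/\sqrt\lambda\Big)$$
*value and subgradient queries. The dependence on $1/\varepsilon$ is polylogarithmic.*

Precise statements are Theorems 4.1 and 3.4. The lower bound also applies to samplers that must be accurate on bounded perturbations of these targets without being told a smoothness constant (Corollary 4.6).

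Both results concern a sharp step in the potential across an unknown hyperplane. An adjusted algorithm must respect such a step, even if it never observes it in a gradient. We construct smooth potentials whose values fluctuate enough to conceal the step from $d^{1/4-o(1)}$ queries. An algorithm that uses fewer queries must then cross hyperplanes too rarely to mix, even when no step is present. For the upper bound, we account exactly for all possible steps along a short arc using logarithmically many function values.

### 1.1 Related work

*Adjusted algorithms.* From a warm start, MALA has worst-case dimension dependence $\widetilde\Theta(\sqrt d)$ on smooth, well-conditioned targets (Chewi et al., 2021; Wu et al., 2022). The exponent $1/4$ is familiar for HMC, under product structure or a Frobenius-type Lipschitz condition on the Hessian (Beskos et al., 2013; Chen and Gatmiry, 2023; Zhang et al., 2026). For nonsmooth composite targets, Liu and Tong (2026) prove spectral gaps of order $1/d$ for Metropolis chains. We know of no earlier adjusted algorithm with exponent $1/4$, even under Lipschitz gradients alone.

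*Algorithms that rely on a smoothness bound.* For Hölder gradients, Fan et al. (2023) and Chen et al. (2026a) obtain high-accuracy samplers with dimension factor $d^{\alpha/(1+\alpha)}$. For smooth targets, Chen et al. (2026b) and Yuan et al. (2026) obtain $\widetilde{\mathcal O}(\sqrt{m/\lambda}\,d^{1/4})$ from a warm start.

The Proximal Bouncy Particle Sampler of Chen et al. (2026b) is the closest precursor of our algorithm. We take from it the auxiliary reflection, the harmonic half-turn with bounces, and the occasional refreshment. Its implementation truncates the bounce rate, so it is only approximately invariant, and only under smoothness. Our additions are an exact adjustment and an analysis that allows nonsmooth potentials. The adjustment combines discrete bounces (see Sherlock and Thiery, 2022) with a local Lipschitz filter of the kind used in property reconstruction (Jha and Raskhodnikova, 2013).

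*Lower bounds.* The polynomial lower bounds of Chewi et al. (2021), Lee et al. (2021b) and Wu et al. (2022) concern particular chains. For unrestricted algorithms, Zhou and Suzuki (2026) prove a superpolylogarithmic bound, and the sampler of OpenAI (2026) rules out a polynomial one. Like Zhou and Suzuki, we use a Gaussian random potential and control its normalizing constant by a second moment computation. To our knowledge, Theorem 4.1 is the first polynomial lower bound for all adjusted algorithms at constant condition number.

### 1.2 Outline

Section 2 sets up the model. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bound. Section 5 discusses limitations. Proofs of the lemmas are in the appendix.

## 2 Preliminaries

We write $\gamma$ for the standard Gaussian measure and $s_\pm=\max\{\pm s,0\}$. Norms of vectors are Euclidean, and unsubscripted norms of functions are $L^2$ norms. Positive constants $c,C$ may change from line to line.

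For the upper bound, the target is $\bar p^*\propto e^{-\bar U}$ with $\bar U=U+\psi$, under the following assumptions.

- **(A1)** $U:\mathbb R^d\to\mathbb R$ is convex.
- **(A2)** For some $L<\infty$ and $\alpha\in[0,1]$, all subgradients satisfy $\|\nabla U(x)-\nabla U(x')\|\le L\|x-x'\|^\alpha$.
- **(A3)** $\psi$ is $m$-smooth and $\lambda$-strongly convex.

**Algorithms.** An oracle of order $n$ returns the value of the potential and its derivatives up to order $n$ at a query point. For nonsmooth potentials, the first-order oracle returns a measurable selection of subgradients. An algorithm receives a starting point $X_0$ and an independent random seed, makes adaptive queries, and returns a point $X_1$. Its decisions are measurable and otherwise unrestricted.

An algorithm is *adjusted* if $X_0\sim p_V$ implies $X_1\sim p_V$ for every potential $V$ for which $p_V$ and the oracle are defined. Any fixed number of steps of a Metropolis chain is adjusted. So is any fixed number of steps of a nonreversible invariant chain whose auxiliary variables are initialized from their conditional law.

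**Distances and warm starts.** A law $p_0$ is *$\beta$-warm* for $p$ if $dp_0/dp\le\beta$. We use $\chi^2(p_0|p)=\|dp_0/dp-1\|_{L^2(p)}^2$. If $\chi^2(p_0|\bar p^*)\le\varepsilon^2$, then $\|p_0-\bar p^*\|_{\rm TV}\le\varepsilon/2$. By Talagrand's inequality, we then also have $W_2(p_0,\bar p^*)\le\varepsilon\sqrt{2/\lambda}$.

## 3 Adjusted sampling for composite potentials

The algorithm has three parameters: a perturbation radius $\mu$, a depth $k$, and a trajectory length $N$. We work in units of $\mu$. Thus $V(x)=\bar U(\mu x)$ and $p=p_V$ throughout this section.

Following Lee et al. (2021a), let $\Pi$ be the law of $(x,y)$ when $x\sim p$ and $y\mid x\sim\mathcal N(x,I)$. Let $p_y$ be the conditional law of $x$ given $y$. Given $y$, draw $\zeta\sim\gamma$ and define
$$g=\nabla V\big(y-\nabla V(y)+\zeta\big),\quad o=y-g,\quad r(q)=V(o+q)-\langle g,q\rangle,\quad w=e^{-r}.\tag{3.1}$$
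Whatever the value of $g$, the vector $q=x-o$ has law proportional to $w\gamma$ when $x\sim p_y$.

### 3.1 First attempt: Accept or reject

If $w$ were constant, the move $q\mapsto-q$ would preserve $p_y$. This move sends $x$ to $x-2g+2(y-x)$. In the original units it is a Langevin step of size $\eta=2\mu^2$, with the gradient queried at a Gaussian-perturbed point. Following it by $y\mapsto2x-y$, instead of drawing a new $y$, preserves the direction of travel.

One could accept the move with probability $\min\{1,w(-q)/w(q)\}$. However, each rejection reverses the direction of travel. At $\mu\approx d^{-1/4}$ rejections can be frequent, and one expects diffusive behavior with cost $\mu^{-2}\approx\sqrt d$. To obtain cost $\mu^{-1}$, we replace almost all rejections by reflections in a single direction.

### 3.2 Filtered bounces

Put $M=2^k$. A pair $z=(q,v)$ defines an arc and its velocity,
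$$q_t=q\cos t+v\sin t,\qquad v_t=v\cos t-q\sin t,\qquad 0\le t\le\pi.$$
Let $w_j=w(q_{j\pi/M})$ and $\Lambda=\min\{w_0,w_M\}$. Call the arc *admissible* if $|w_0-w_M|\le\Lambda$.

**The filter.** On an admissible arc, set $\tilde w_0=w_0$ and $\tilde w_M=w_M$, and descend the dyadic tree. For an interval $[i,j]$ with integer midpoint $l$, let $\tilde w_l$ be the number closest to $w_l$ that lies within $\Lambda(j-i)/(2M)$ of both $\tilde w_i$ and $\tilde w_j$. Such a number exists, because inductively $|\tilde w_i-\tilde w_j|\le\Lambda(j-i)/M$. Define the slopes $s_j(z)=M(\tilde w_j-\tilde w_{j+1})$ for $0\le j<M$. For every potential,
$$|s_j(z)|\le\Lambda,\qquad \frac1M\sum_{j=0}^{M-1}s_j(z)=w_0-w_M.\tag{3.2}$$
Computing one slope takes only $k+2$ function values. On an inadmissible arc, set all slopes to zero.

**The bounce.** Let $\vartheta=\pi/(2M)$, $t=(2j+1)\vartheta$, and $\mathbf n=\nabla r(q_t\cos\vartheta)$. Let $B_jz$ be the pair whose arc has, at time $t$, position $q_t$ and velocity
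$$v_t'=v_t-2\langle v_t,\hat{\mathbf n}\rangle\hat{\mathbf n}.$$
Here $\hat{\mathbf n}=\mathbf n/\|\mathbf n\|$, with $\hat{\mathbf n}=0$ if $\mathbf n=0$.

**The half-turn $H_y$.** From $x$, form (3.1), set $q=x-o$, and draw $v\sim\gamma$. If $z=(q,v)$ is inadmissible, stay at $x$. Otherwise draw $j$ uniformly from $\{0,\dots,M-1\}$ and return $o+q'$, where
$$q'=\begin{cases}-q&\text{with probability }1-s_j(z)_+/w(q),\\ \text{the endpoint of the arc }B_jz&\text{with probability }\min\{s_j(z)_+,\,s_j(B_jz)_-\}/w(q),\\ q&\text{otherwise.}\end{cases}\tag{3.3}$$
A half-turn uses at most $2k+7$ queries.

**The chain (AP-LMC).** One transition of *adjusted perturbed LMC* does nothing with probability $1/2$. Otherwise it draws $y\sim\mathcal N(x,I)$ and makes one of the following two moves, with equal probabilities.

- *Refreshment.* Form (3.1), draw $v\sim\gamma$, and move to $o+v$ with probability $\min\{1,w(v)/w(x-o)\}$.
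- *Trajectory.* Draw $i$ uniformly from $\{0,\dots,N-1\}$. Repeat $i$ times: update $x$ by $H_y$, then replace $y$ by $2x-y$.

**Lemma 3.1.** *Let $V$ be any finite measurable potential with $e^{-V}$ integrable, and let $\nabla V$ be replaced by any measurable vector field. For all parameter values, $H_y$ is reversible for $p_y$, and (AP-LMC) is reversible for $p$.*

To bound the mixing time, assume (A1)–(A3) and choose $\mu$ to solve
$$L\mu\big(20\mu\sqrt{dk}\big)^\alpha+20m\mu^2\sqrt{dk}=1/k.\tag{3.4}$$
Set $J=\lceil1/(\lambda\mu^2)\rceil$ and $N=\lceil4\sqrt J\rceil$. Then
$$\|\nabla V(x)-\nabla V(x')\|\le1/k\quad\text{whenever}\quad\|x-x'\|\le20\sqrt{dk}.\tag{3.5}$$
We assume $k\ge C\log(2d)$ for a large universal constant $C$. A quantity is *negligible*, and is written $\delta_k$, if it is at most $Cd^Ce^{-ck}$ for universal $c,C$.

The next lemma says that a half-turn nearly negates linear functions. Its error in each direction is controlled by how far the variance of $p_y$ falls below one in that direction.

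**Lemma 3.2.** *Outside a set of $y$ of negligible probability, the following hold.*

*(i) For every $a\in\mathbb R^d$, the function $\ell(x)=\langle a,x-\mathbb E_{p_y}x\rangle$ satisfies, in $L^2(p_y)$,*
$$\|(H_y+I)\ell\|^2\le C\big(\|a\|^2-\|\ell\|^2\big)+\delta_k\|a\|^2.$$

*(ii) If $x\sim p_y$ and $x'$ is the result of refreshment given $y$, then every bounded $f$ satisfies*
$$\mathbb E\big(f(x')-f(x)\big)^2\ge\operatorname{Var}_{p_y}f-\delta_k\|f\|_\infty^2.$$

Let $H$ be the operator on $L^2(\Pi)$ that applies $H_y$ for each $y$, and let $(FG)(x,y)=G(x,2x-y)$. Both are self-adjoint contractions. The operator $H$ fixes functions of $y$, and $F$ fixes functions of $x$. As in hypocoercivity arguments (Dolbeault et al., 2015; Chen et al., 2026b), we attach a test function to each observable.

**Lemma 3.3.** *For every bounded $f(x)$ with mean zero, there is a bounded $G(x,y)$ such that*
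$$\mathbb E[G\mid y]=0,\qquad\langle f,G\rangle\ge\tfrac12\|f\|^2,\qquad\|G\|\le\sqrt J\,\|f\|,$$
$$\|(F+I)G\|+\|(H+I)G\|\le C\|f\|+J\delta_k\|f\|_\infty.$$

**Theorem 3.4.** *Assume (A1)–(A3). Let the initial law be $\beta$-warm, let $\varepsilon\in(0,1)$, and put $\kappa=(m+L^{2/(1+\alpha)})/\lambda$. Take $k=\lceil C\log(2d\kappa\beta/\varepsilon)\rceil$ for a sufficiently large universal $C$, with $\mu$ and $N$ as above. After $\mathcal O(\log(2\beta/\varepsilon))$ transitions, the law of (AP-LMC) has $\chi^2$-divergence at most $\varepsilon^2$ from the target. On every execution, the number of queries is*
$$\mathcal O\Big(k^3\Big[\sqrt{m/\lambda}\;d^{1/4}+L^{\frac1{1+\alpha}}d^{\frac{\alpha}{2(1+\alpha)}}/\sqrt\lambda\Big]\Big).$$

**Remark 3.5.** For fixed $L,m,\lambda$, the bound is $\widetilde{\mathcal O}(d^{1/4})$ for every $\alpha\in[0,1]$, in both total variation and Wasserstein distance. At $\alpha=0$, the nonsmooth part adds only $\widetilde{\mathcal O}(L/\sqrt\lambda)$ queries.

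*Proof of Theorem 3.4.* Fix a bounded $f$ with mean zero, and take $G$ from Lemma 3.3. Write
$$E_1=(F+I)G,\qquad E_2=(H+I)G,\qquad B=\|E_1\|+\|E_2\|.$$
One step of a trajectory has transition operator $HF$. The drift of $G$ is
$$A=HFG-G=HE_1-E_2,\qquad\text{so }\|A\|\le B.$$

Let $\sigma^2=\mathbb E\operatorname{Var}(f\mid y)$. Since $H$ fixes functions of $y$, we have $\|Hf-f\|\le2\sigma$. Since $\mathbb E[E_2\mid y]=0$, we have $|\langle f,E_2\rangle|\le\sigma\|E_2\|$. Also $\langle f,E_1\rangle=2\langle f,G\rangle\ge\|f\|^2$. Therefore
$$\langle f,A\rangle\ge\|f\|^2-2\sigma B.\tag{3.6}$$

Now let $(x_i,y_i)$ be a stationary trajectory, and put $\rho^2=\frac1N\sum_{i<N}\mathbb E(f(x_i)-f(x_0))^2$. Stationarity and the Markov property give
$$\langle f,A\rangle=\frac1N\mathbb E\big[f(x_0)\big(G(x_N,y_N)-G(x_0,y_0)\big)\big]+\frac1N\sum_{i<N}\mathbb E\big[(f(x_i)-f(x_0))A(x_i,y_i)\big].$$
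The first term is at most $2\sqrt J\|f\|^2/N\le\|f\|^2/2$. The second is at most $\rho B$. Together with (3.6), this yields
$$\tfrac12\|f\|^2\le(2\sigma+\rho)\big(C\|f\|+J\delta_k\|f\|_\infty\big).$$

Let $P$ be the transition operator of (AP-LMC), and let $\mathcal E(f)=\langle f,(I-P)f\rangle$. By Lemma 3.2(ii), $\mathcal E(f)\ge(\sigma^2+\rho^2)/8-\delta_k\|f\|_\infty^2$. Hence
$$\|f\|^2\le C\,\mathcal E(f)+J^2\delta_k\|f\|_\infty^2.\tag{3.7}$$

The chain is lazy and reversible, so $\|Pf\|^2\le\|f\|^2-\mathcal E(f)$. Let $p_t$ be its law after $t$ transitions. The functions $f_t=dp_t/dp-1$ satisfy $f_{t+1}=Pf_t$ and $\|f_t\|_\infty\le\beta$. Iterating (3.7) gives
$$\chi^2(p_t|p)\le\beta^2\big(e^{-t/C}+J^2\delta_k\big).$$
One of the two terms on the left of (3.4) is at least $1/(2k)$, so
$$1/\mu\le Ck\big(\sqrt m\,d^{1/4}+L^{\frac1{1+\alpha}}d^{\frac\alpha{2(1+\alpha)}}\big).$$
In particular $J\le C\kappa dk^2$, and the stated choices of $k$ and $t$ give error at most $\varepsilon^2$. Each transition uses $\mathcal O(kN)$ queries, and $N\le C/(\mu\sqrt\lambda)$. ∎

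## 4 A lower bound for all adjusted samplers

Fix an integer $n\ge2$. Let $\mathcal G_d$ be the class of $C^n$ potentials that equal $\|x\|^2/2$ near the origin and outside a compact set, and that satisfy
$$\tfrac23I\preceq\nabla^2V\preceq\tfrac43I,\qquad|\partial_e^jV|\le1\quad(3\le j\le n,\ \|e\|=1).$$
Let $\mathcal B_d$ consist of the potentials $V+h$ with $V\in\mathcal G_d$, $h\in C_c^\infty$ and $0\le h\le10$.

**Theorem 4.1.** *Let an algorithm with an oracle of order $n$ have the following two properties.*

*(i) For every $V\in\mathcal B_d$, if $X_0\sim p_V$, then the output is within total variation $1/10$ of $p_V$.*

*(ii) For every $V\in\mathcal G_d$ and every $3$-warm start, the output is within total variation $1/10$ of $p_V$, and the expected number of queries is at most $Q$.*

*Then for every $\delta>0$ and all $d\ge d_0(\delta,n)$, we have $Q\ge d^{1/4-\delta}$.*

Every adjusted algorithm satisfies (i). The cost is measured only on the smooth, well-conditioned class $\mathcal G_d$. These potentials satisfy (A1)–(A3) with $U=0$, so the exponent in Remark 3.5 is optimal.

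**The hard potentials.** It suffices to take $\delta<1/8$ and to prove $Q>N/100$, where now $N=\lfloor d^{1/4-\delta}\rfloor$. Fix an even integer $K\ge1/\delta$. Constants in this section may depend on $K$ and $n$. Set
$$T=d^{-1/8},\qquad\tau=d^{-1/3},\qquad\Omega(\xi)=T^{-K-4}+\|\xi\|^{K+4}\big(1+\|\tau\xi\|^{2n}\big)\quad(\xi\in\mathbb R^K).$$
Let $W$ be the centered stationary Gaussian field on $\mathbb R^d$ with covariance
$$\Gamma(x)=\frac{d}{\log^3d}\int_{\mathbb R^K}\exp\Big(-\frac{\|\xi\|^2\|x\|^2}{2d}\Big)\frac{d\xi}{\Omega(\xi)}.\tag{4.1}$$
For $\tau\le s\le T$, this field has fluctuations of size about $s^2\sqrt d$ at distance $s\sqrt d$. They exceed a constant once $s$ is somewhat larger than $d^{-1/4}$.

Let $\chi(x)=\chi_0(\|x\|/\sqrt d)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals one on $[1/2,2]$, and vanishes outside $[1/4,3]$. Independently of $W$, draw $u$ uniformly from the unit sphere and $\theta$ uniformly from $[-0.1,0.1]$. Put $\mathcal H=\{x:\langle u,x\rangle\le\theta\}$. Let $S:\mathbb R^d\to[0,10]$ be a smooth step that vanishes on $\mathcal H$ and equals $10$ where $\langle u,x\rangle\ge\theta+1/d$. We compare
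$$V_0=\tfrac12\|x\|^2+\chi W\qquad\text{and}\qquad V_1=\tfrac12\|x\|^2+\chi(W+S).$$

**Lemma 4.2.** *With probability $1-o(1)$, we have $V_0\in\mathcal G_d$, and hence $V_1\in\mathcal B_d$.*

**Lemma 4.3.** *Uniformly over deterministic measurable $h:\mathbb R^d\to[0,1]$,*
$$\mathbb E\Big(e^{-\Gamma(0)/2}\int he^{-\chi W}d\gamma-\int h\,d\gamma\Big)^2=o(1).$$

For a finite set $\mathcal X\subset\mathbb R^d$, let $\|S\|_{\mathcal X}$ be the least $b\in[0,\infty]$ such that
$$\nu(S)^2\le b^2\operatorname{Var}\nu(W)$$
for every real linear combination $\nu$ of values and derivatives of order at most $n$ at points of $\mathcal X$. This is the signal-to-noise ratio for detecting the step from queries at $\mathcal X$.

**Lemma 4.4.** *Uniformly over deterministic sets $\mathcal X$ of at most $N$ points, $\mathbb P_{u,\theta}\big(\|S\|_{\mathcal X}^2>d^{-\delta}\big)=o(1)$.*

**Lemma 4.5.** *Fix $S$ and a procedure that makes at most $N$ adaptive queries of order $n$, at a set $\mathcal X$. Let $P_0$ and $P_1$ be the laws of its transcript on $W$ and on $W+S$. For every event $E$ and every $b>0$,*
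$$P_1(E)\ge P_0(E)-P_0(\|S\|_{\mathcal X}>b)-b/2.$$

*Proof of Theorem 4.1.* Suppose that $Q\le N/100$. For $i=0,1$, let $\mathbb Q_i$ describe the following experiment: draw $(W,u,\theta)$, draw $X_0\sim p_{V_i}$, and run the algorithm on $V_i$. Let $E$ be the event that $X_0\in\mathcal H$ and that the algorithm halts within $N$ queries at a point outside $\mathcal H$.

*Without the step, $E$ is likely.* We have $\gamma(\mathcal H)\in[0.46,0.54]$. By Lemmas 4.2 and 4.3, with probability $1-o(1)$ both $V_0\in\mathcal G_d$ and $p_{V_0}(\mathcal H)\in[0.45,0.55]$. In that case $p_{V_0}$ conditioned on $\mathcal H$ is $3$-warm. Property (ii) and Markov's inequality give
$$\mathbb Q_0(E)\ge0.45\,(0.45-0.1-0.01)-o(1)>0.15.\tag{4.2}$$

*With the step, $E$ is less likely.* By Lemma 4.3, with probability $1-o(1)$ we have $p_{V_1}(\mathcal H^c)\le e^{-10}/0.46+o(1)$. Lemma 4.2 and property (i) give
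$$\mathbb Q_1(E)<0.11.\tag{4.3}$$

*Comparison of the experiments.* The starting point depends on $W$, which we handle by passing to a planted model (compare Achlioptas and Coja-Oghlan, 2008). Fix $(u,\theta)$ and let $Z_i=\int e^{-\chi(W+iS)}d\gamma$. Relative to the product of the law of $W$ and $\gamma$, the pair $(W,X_0)$ has density $e^{-\chi(W+iS)(X_0)}/Z_i$ under $\mathbb Q_i$.

Define $\mathbb Q_i'$ by replacing $Z_i$ with $\mathbb E_WZ_i$. Lemma 4.3, applied to $h=e^{-i\chi S}\ge e^{-10}$, gives
$$\|\mathbb Q_i-\mathbb Q_i'\|_{\rm TV}=\tfrac12\mathbb E\,|Z_i/\mathbb E_WZ_i-1|=o(1).$$
Under $\mathbb Q_i'$, the law of $X_0$ is
$$\pi_i\propto\exp\big(\chi^2\Gamma(0)/2-i\chi S\big)\,\gamma.$$
In both experiments, conditionally on $X_0=x$, the field is a centered copy of $W$ plus the known function $-\chi(x)\Gamma(\cdot-x)$. The algorithm can therefore be simulated with queries to this centered copy when $i=0$, and to the centered copy plus $S$ when $i=1$. We stop the simulation after $N$ queries.

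Let $e_i(x,u,\theta)$ be the conditional probability of $E$ under $\mathbb Q_i'$. Under $\mathbb Q_0'$, the query set is independent of $(u,\theta)$. Lemmas 4.4 and 4.5, with $b=d^{-\delta/2}$, give
$$\mathbb E_{u,\theta}\int_{\mathcal H}e_1\,d\pi_0\ge\mathbb E_{u,\theta}\int_{\mathcal H}e_0\,d\pi_0-o(1).$$
Since $S\ge0$ everywhere and $S=0$ on $\mathcal H$, we have $\pi_1\ge\pi_0$ on $\mathcal H$. Thus $\mathbb Q_1'(E)\ge\mathbb Q_0'(E)-o(1)$. This contradicts (4.2) and (4.3). ∎

An algorithm that ignores $X_0$ is a special case.

**Corollary 4.6.** *Suppose that a sampler receives only the dimension and the oracle, and that for every $V\in\mathcal B_d$ it halts with output within total variation $1/10$ of $p_V$. Then its worst-case expected number of queries over $\mathcal G_d$ is at least $d^{1/4-o(1)}$.*

**Remark 4.7.** Every potential in $\mathcal B_d$ has a finite smoothness constant. The corresponding targets satisfy a log-Sobolev inequality with a universal constant, by the Holley–Stroock perturbation principle. If the sampler is promised that $V\in\mathcal G_d$, then $d^{o(1)}$ first-order queries suffice at the same accuracy (OpenAI, 2026). Knowing the regularity of the target is therefore worth a polynomial factor. In convex optimization, by comparison, backtracking adapts to unknown Hölder smoothness at little cost (Nesterov, 2015).

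## 5 Discussion

From a warm start, adjustment and momentum bring the cost of Gaussian-perturbed Langevin sampling to $\widetilde{\mathcal O}(d^{1/4})$, with or without a nonsmooth term. No adjusted algorithm has a smaller dimension exponent. In particular, no acceptance rule can turn the subpolynomial samplers into adjusted chains that mix at the same cost.

The results have three limitations. Theorem 3.4 assumes a warm start and access to function values. The bounds match in the dimension only up to a factor $d^{o(1)}$, and we do not prove joint optimality in $d,L,m,\lambda$. Finally, the lower bound treats $\psi$ as unknown and uses correctness on nonconvex perturbations. It leaves open the cost of adaptation when correctness is required only for convex potentials.

# Appendix

## A Additional background

We use the following standard results.

**Fact A.1 (Gaussian inequalities).** If $h$ is $b$-Lipschitz and $\int h\,d\gamma=0$, then $\int e^hd\gamma\le e^{b^2/2}$ and $\gamma(|h|>s)\le2e^{-s^2/(2b^2)}$. The Hermite components $h_j$ of a Lipschitz function $h$ are orthogonal, have parity $(-1)^j$, and satisfy $\int\|\nabla h\|^2d\gamma=\sum_jj\|h_j\|^2$.

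**Fact A.2 (Brascamp–Lieb).** A probability measure with a $1$-strongly convex potential has covariance at most $I$.

**Fact A.3 (Chen et al., 2022).** If $V$ is $\lambda'$-strongly convex, the Gibbs operator $\mathcal Sf=\mathbb E[\mathbb E[f\mid y]\mid x]$ of $\Pi$ has norm at most $(1+\lambda')^{-1}$ on mean-zero functions in $L^2(p)$.

**Fact A.4 (a consequence of Dudley's inequality).** Consider a centered Gaussian process indexed by a subset of $\mathbb R^{2d}$ of diameter at most $d^C$. Suppose that its canonical metric is at most $d^C$ times the Euclidean metric, and that its standard deviations are at most $s$, where $s\ge d^{-C}$. Then the expected supremum of its absolute value is $\mathcal O(s\sqrt{d\log d})$.

**Fact A.5 (Whitney; Stein, 1970, Chapter VI).** The complement of a nonempty closed set $\mathcal F\subset\mathbb R^K$ has a smooth, nonnegative, locally finite partition of unity $(\varphi_l)$ whose supports have bounded overlap. Each $\varphi_l$ is supported in a cube whose side $b_l$ is comparable to the distance from any of its points to $\mathcal F$. Moreover $\|\nabla^j\varphi_l\|\le C_{K,j}b_l^{-j}$.

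## B Omitted proofs from Section 3

### Proof of Lemma 3.1

Fix $y$ and $\zeta$. The map $\iota(q,v)=(-q,v)$ reverses the arc. With $j^*=M-1-j$, the symmetry of the filter and of the bounce gives
$$s_{j^*}(\iota z)=-s_j(z),\qquad B_{j^*}\iota=\iota B_j.$$
Both $\iota$ and $B_j$ are involutions that preserve $\gamma\otimes\gamma$. For $B_j$ this holds because $(q,v)\mapsto(q_t,v_t)$ is a rotation, and the reflection of $v_t$ depends only on $q_t$.

A move along a measure-preserving involution satisfies detailed balance if its flux, that is, $w(q)$ times its probability, is invariant under the involution. We check this for the first two moves in (3.3).

The first move is $z\mapsto\iota z$, which preserves admissibility. On admissible arcs, its flux averaged over $j$ is $w_0-\frac1M\sum_js_j(z)_+$. The flux from $\iota z$ is $w_M-\frac1M\sum_js_j(z)_-$. These are equal by (3.2).

The second move is the involution $(z,j)\mapsto(\iota B_jz,j^*)$. Its flux is $\min\{s_j(z)_+,s_j(B_jz)_-\}$, and the involution exchanges the two arguments of this minimum.

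Averaging over $v$ and $\zeta$ shows that $H_y$ is reversible for $p_y$. Refreshment is an independence Metropolis step for $p_y$, so it is reversible too. Finally, on functions of $x$, a trajectory of length $i\ge1$ acts through $(HF)^{i-1}H$, which is self-adjoint. Averaging over the initial $y$ proves reversibility for $p$. ∎

### Proof of Lemma 3.2

Put $R=\sqrt{dk}$, and let $x^*$ minimize $V$.

**Step 1: typical values of $y$.** Convexity gives $V((x+x^*)/2)\le(V(x)+V(x^*))/2$. A change of variables then gives $\mathbb E_pe^{(V-V(x^*))/2}\le2^d$.

If $\|\nabla V(x)\|\ge R/2$, then by (3.5), moving a distance $R$ against this subgradient lowers $V$ by at least $R^2/4$. This event thus has probability at most $2^de^{-R^2/8}$, which is negligible. The event $\|y-x\|>R$ is also negligible. By (3.5), we may therefore fix a $y$ with $\|\nabla V(y)\|\le R$.

**Step 2: comparison with a Gaussian.** Set
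$$o_0=y-\nabla V(y),\qquad r_0(\xi)=V(o_0+\xi)-\langle\nabla V(y),\xi\rangle.$$
Under $p_y$, the vector $\xi=x-o_0$ has law $\nu\propto e^{-r_0}\gamma$. By (3.5), $\|\nabla r_0\|\le1/k$ on the ball of radius $10R$.

Let $\bar r$ be the supremum of the tangent planes of $r_0$ at points of this ball. It is convex and $1/k$-Lipschitz, it is at most $r_0$, and it equals $r_0$ on the ball. Subtract a common constant from both functions so that $\int\bar r\,d\gamma=0$. Define $\nu_b=e^{-b\bar r}\gamma/Z_b$. By Fact A.1 and Jensen's inequality, $1\le Z_b\le e^{b^2/(2k^2)}$.

The complement of the ball has negligible $\nu_1$-measure. Hence $\nu\le(1+\delta_k)\nu_1$, and the variances of unit linear functions under $\nu$ and $\nu_1$ differ negligibly.

Consider the measures $\nu$, $\nu_b$ with $0\le b\le8$, and $\mathcal N(e,I)$ with $\|e\|\le1/k$. By Fact A.1, each has a density relative to $\gamma$ that is bounded in $L^2(\gamma)$ and lies in $[3/4,4/3]$ outside a negligible set. Consequently:

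$(\ast)$ *Any one of these measures is at most twice any other, outside a set that is negligible for both.*

If $\|\zeta\|\le R$, the shift $e=o-o_0=-\nabla r_0(\zeta)$ has norm at most $1/k$. In general, (3.5) gives $\|e\|\le C(1+\|\zeta\|)$. Thus $\mathbb E\|q\|^4\le Cd^2$.

We can now prove (ii). Fix $\zeta$ with $\|\zeta\|\le R$, and let $h$ be the density of $p_y$ relative to the proposal $\mathcal N(o,I)$. The accepted flux has density $\min\{h(x),h(x')\}$. By $(\ast)$, this is at least $h(x)h(x')/2$ outside a negligible set. Integrating $(f(x)-f(x'))^2$ gives (ii).

**Step 3: a variance inequality.** Let $\|a\|=1$, $\varphi=\partial_a\bar r$, and $\Delta_b=1-\operatorname{Var}_{\nu_b}\langle a,\xi\rangle$. By Fact A.2, $0\le\Delta_b\le1$. We claim that
$$\operatorname{Var}_\gamma\varphi\le3\Delta_1+\delta_k.\tag{B.1}$$
By mollification, we may assume that $\bar r$ is smooth. Integration by parts gives $\mathbb E_{\nu_b}\partial_ah=\operatorname{Cov}_{\nu_b}(h,\langle a,\xi\rangle+b\varphi)$. Applying this to $h=\langle a,\xi\rangle$ and to $h=\varphi$, we obtain
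$$I_b:=\mathbb E_{\nu_b}\partial_a^2\bar r=\Delta_b/b+b\operatorname{Var}_{\nu_b}\varphi.$$
In particular $I_k\le2/k$. Distinguishing whether $e^{-7\bar r}\le2$ shows that
$$e^{-8\bar r}\le2e^{-\bar r}+2^{-(k-8)/7}e^{-k\bar r}.$$
Multiply by $\partial_a^2\bar r\ge0$ and integrate. This gives $I_8\le3I_1+\delta_k$. Using $(\ast)$,
$$8\operatorname{Var}_{\nu_8}\varphi\le3\Delta_1+3\operatorname{Var}_{\nu_1}\varphi+\delta_k\le3\Delta_1+6\operatorname{Var}_{\nu_8}\varphi+\delta_k.$$
Rearranging and applying $(\ast)$ once more proves (B.1).

**Step 4: the half-turn.** Let $Y=\mathbb E[\langle a,q+q'\rangle\mid\zeta,q,v,j]$. The center $o$ is independent of $x$ given $y$. Hence $(H_y+I)\ell$ differs from $\mathbb E[Y\mid x]$ by a constant. It has mean zero, so
$$\|(H_y+I)\ell\|^2\le\mathbb EY^2.$$

Since $|Y|\le2(\|q\|+\|v\|)$, negligible events contribute negligibly to $\mathbb EY^2$. When $\|\zeta\|,\|q\|,\|v\|\le R$, all points used in (3.3) lie in the ball on which $r_0=\bar r$. By $(\ast)$, at the cost of a factor two and a negligible error, we may therefore replace $r_0$ by $\bar r$ and take $\zeta,q,v$ to be independent standard Gaussians. Then $r$ is convex and $2/k$-Lipschitz, with
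$$\nabla r(q)=\nabla\bar r(q+e)-\nabla\bar r(\zeta),\qquad e=-\nabla\bar r(\zeta).$$

Call an arc *regular* if $r$ changes by at most $1/(4M)$ between consecutive grid points. The endpoints of the $j$th segment are $b\pm h$, where $b=q_t\cos\vartheta$ and $h=v_t\sin\vartheta$. Given $\zeta$ and $q_t$, the difference $r(b+h)-r(b-h)$ is an odd, $2\pi/(kM)$-Lipschitz function of $v_t$. By Fact A.1, an arc is irregular with probability at most $2Me^{-ck^2}$, which is negligible. The same holds for $B_jz$, which has the same law.

On a regular arc, all the $w_j$ are within a factor $e^{1/4}$ of each other, and $|w_j-w_{j+1}|\le\Lambda/M$. Such an arc is admissible, and the filter changes nothing.

Let $h'=v_t'\sin\vartheta$, and define
$$D(h)=r(b+h)-r(b)-\langle\mathbf n,h\rangle\ge0,\qquad\mathcal D=D(h)+D(-h)+D(h')+D(-h').$$
Given $\zeta$, each of $b\pm h$ and $b\pm h'$ is standard Gaussian. Therefore
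$$\mathbb E\mathcal D=4\,\mathbb E\big[r(q)-r(q\cos\vartheta)\big]\le C\sqrt d/M^2,$$
so $M\,\mathbb E\mathcal D$ is negligible.

Suppose that both arcs are regular. The probability of the third move in (3.3) is at most
$$\frac{|s_j(z)+s_j(B_jz)|}{w_0}\le\frac M{w_0}\Big(|w(b-h)-w(b+h')|+|w(b-h')-w(b+h)|\Big).$$
Because $\langle\mathbf n,h'\rangle=-\langle\mathbf n,h\rangle$, the linear parts of $r$ cancel in both differences. This probability is thus at most $C\min\{1,M\mathcal D\}$.

The probability of a bounce is at most $e^{1/4}\pi|\langle\mathbf n,v_t\rangle|+C\min\{1,M\mathcal D\}$. A bounce gives $q+q'=-2\sin t\,\langle v_t,\hat{\mathbf n}\rangle\hat{\mathbf n}$, while the first move gives $q+q'=0$. Up to a term with negligible second moment, it follows that
$$|Y|\le9\langle v_t,\hat{\mathbf n}\rangle^2\,|\langle a,\mathbf n\rangle|.$$
Since $v_t$ is independent of $\mathbf n$,
$$\mathbb EY^2\le C\,\mathbb E\big(\varphi(b+e)-\varphi(\zeta)\big)^2+\delta_k.$$
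The law of $b$ is within negligible total variation of $\gamma$. Applying $(\ast)$ conditionally on $\zeta$ bounds the right side by $C\operatorname{Var}_\gamma\varphi+\delta_k$. Part (i) now follows from (B.1) and from $\Delta_1\le1-\|\ell\|^2+\delta_k$. ∎

### Proof of Lemma 3.3

Take $\mathcal S$ from Fact A.3, with $\lambda'=\lambda\mu^2$, and define
$$\phi=\sum_{j<J}\mathcal S^jf,\qquad\tilde f=(I-\mathcal S)\phi=f-\mathcal S^Jf,\qquad\Phi(y)=\mathbb E[\phi\mid y],\qquad G=\phi(x)-\Phi(y).$$
The operator $\mathcal S$ is positive semidefinite, and $(1+\lambda')^J\ge2$. Hence $\|\tilde f\|\le\|f\|$ and $\langle f,\tilde f\rangle\ge\|f\|^2/2$. Moreover,
$$\mathbb E[G\mid y]=0,\qquad\mathbb E[G\mid x]=\tilde f,\qquad\|G\|^2=\langle\phi,\tilde f\rangle\le J\|f\|^2.$$
This proves the first three claims.

Differentiating the conditional law gives $a(y):=\nabla\Phi(y)=\operatorname{Cov}_{p_y}(\phi,x)$. By Fact A.2, $\|a(y)\|\le J\|f\|_\infty$. Let $\ell(x,y)=\langle a(y),x-\mathbb E_{p_y}x\rangle$. Then $\langle G,\ell\rangle=\|a\|^2$, and so
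$$\|G-\ell\|^2+\big(\|a\|^2-\|\ell\|^2\big)=\|G\|^2-\|a\|^2.$$

For each $x$, expand $\omega\mapsto\Phi(x+\omega)$ into Hermite components $\Phi_j$. Averaging over $x$, we have
$$\|a\|^2=\sum_{j\ge1}j\|\Phi_j\|^2,\qquad\|G\|^2=\|\tilde f\|^2+\sum_{j\ge1}\|\Phi_j\|^2.$$
Combining the last two displays gives
$$\|G-\ell\|^2+\big(\|a\|^2-\|\ell\|^2\big)+\sum_{j\ge2}(j-1)\|\Phi_j\|^2=\|\tilde f\|^2.\tag{B.2}$$
The middle term is nonnegative by Fact A.2. Each of the three terms is therefore at most $\|f\|^2$.

By parity, $(F+I)G=2\tilde f-2\sum_{j\ge2\text{ even}}\Phi_j$, which has norm at most $\sqrt8\,\|f\|$. For the other operator, apply Lemma 3.2(i) at typical $y$, and the bound $\|(H_y+I)\ell\|\le2\|a(y)\|$ at the remaining $y$. This gives
$$\|(H+I)G\|\le2\|G-\ell\|+C\big(\|a\|^2-\|\ell\|^2\big)^{1/2}+J\delta_k\|f\|_\infty.$$
The claim follows from (B.2). ∎

## C Omitted proofs from Section 4

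Integration in polar coordinates gives
$$\int\frac{\|\xi\|^{2j}}{\Omega(\xi)}\,d\xi\le C\cdot\begin{cases}T^{4-2j},&j=0,1,\\ \log d,&j=2,\\ \tau^{4-2j},&3\le j\le n+1.\end{cases}\tag{C.1}$$

### Proof of Lemma 4.2

By (4.1), for a unit vector $e$ and $j\le n+1$,
$$\operatorname{Var}\big(\partial_e^jW(x)\big)=(2j-1)!!\,\frac{d^{1-j}}{\log^3d}\int\frac{\|\xi\|^{2j}}{\Omega(\xi)}\,d\xi.$$
The field has mean-square derivatives of order $n+1$, and so it has a $C^n$ version. For $j\le n$, the canonical metric of $(x,e)\mapsto\partial_e^jW(x)$ is at most $d^C$ times the Euclidean metric.

Fact A.4, (C.1), and $\tau\sqrt d\ge1$ give
$$\mathbb E\sup_{\|x\|\le3\sqrt d,\ \|e\|=1}|\partial_e^jW(x)|\le C\,\frac{d^{(2-j)_+/2}}{\sqrt{\log d}},\qquad0\le j\le n.$$
Also $|\partial_e^i\chi|\le Cd^{-i/2}$. By the product rule, $\sup_{x,e}|\partial_e^j(\chi W)|\to0$ in probability for $2\le j\le n$. Since $\chi$ is compactly supported away from the origin, the lemma follows. ∎

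### Proof of Lemma 4.3

We have $0\le\Gamma\le\Gamma(0)\le CdT^4=C\sqrt d$. For $\|x\|\ge\sqrt d$, the bound $\Omega\ge T^{-K-4}$ gives $\Gamma(x)\le CdT^{K+4}=o(1)$.

The mean of $e^{-\Gamma(0)/2}\int he^{-\chi W}d\gamma$ is $\int he^{(\chi^2-1)\Gamma(0)/2}d\gamma$. This differs from $\int h\,d\gamma$ by at most $\gamma(\chi\ne1)=o(1)$. The variance is at most
$$\iint\big(e^{\Gamma(x-x')}-1\big)\,d\gamma(x)\,d\gamma(x')\le o(1)+e^{C\sqrt d}\,(\gamma\otimes\gamma)\big(\|x-x'\|<\sqrt d\big).$$
The last probability is at most $e^{-cd}$, so the variance is $o(1)$. ∎

### Proof of Lemma 4.4

The idea is to project the query points randomly to $\mathbb R^K$ and to interpolate the step there by a smooth function of small norm.

**Step 1: separation.** Let $\mathcal X=\{x_i\}$, and define
$$\rho_i=\min\{|\langle u,x_i\rangle-\theta|,\,T\},\qquad s=\frac1{N\log d}.$$
For large $d$ we have $1/d<s\le T$. Given $u$, the variable $|\langle u,x_i\rangle-\theta|$ has density at most $10$. Together with concentration on the sphere, this shows that with probability $1-o(1)$,
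$$\rho_i\ge s\quad\text{and}\quad|\langle u,x_i-x_j\rangle|\le\frac{\log d}{\sqrt d}\|x_i-x_j\|\qquad\text{for all }i,j.\tag{C.2}$$
The density bound also gives
$$\mathbb E\sum_i\rho_i^{-4}\mathbf 1_{\{\rho_i\ge s\}}\le CN\big(T^{-4}+s^{-3}\big)\le C\big(N\sqrt d+N^4\log^3d\big).\tag{C.3}$$
Fix $(u,\theta)$ satisfying (C.2). Then $S$ is constant near each $x_i$.

Let $A$ be a $K\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. A standard Gaussian vector in $\mathbb R^K$ has norm below $t$ with probability at most $t^K$. By a union bound, with probability at least $1/2$,
$$\|A(x_i-x_j)\|\ge N^{-2/K}\|x_i-x_j\|/\sqrt d\qquad\text{for all }i,j.$$
Call such a matrix *good*, and set $D=N^{2/K}\log d$. If $A$ is good and $x_i,x_j$ lie on opposite sides of the hyperplane, then (C.2) gives $\|Ax_i-Ax_j\|\ge\rho_i/D$. Since $K>8$, we also have $\rho_i/D\ge s/D\ge\tau$ for large $d$.

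**Step 2: interpolation.** Fix a good $A$. Let $Z_+$ and $Z_-$ be the images under $A$ of the query points outside and inside $\mathcal H$. If $Z_+$ is empty, then $\|S\|_{\mathcal X}=0$. Otherwise apply Fact A.5 to
$$\mathcal F=Z_-\cup\{z:\operatorname{dist}(z,Z_+)\ge T\}.$$
Let $h$ be the sum of those $\varphi_l$ whose support meets $Z_+$. Then $h$ equals one near $Z_+$ and zero near $Z_-$. It takes values in $[0,1]$, and its support has volume at most $CNT^K$.

Each point $Ax_i\in Z_+$ accounts for boundedly many cubes, and each of these has side at least $c\rho_i/D$. By bounded overlap, for $j=0$ and $j=n$,
$$\int\|\nabla^{K/2+2+j}h\|^2\le C\sum_i(D/\rho_i)^{4+2j}.$$
Write $h(z)=\int\hat h(\xi)e^{\mathrm i\langle\xi,z\rangle}d\xi$. Plancherel's identity, with $\tau\le\rho_i/D$ and $\rho_i\le T$, gives
$$\int|\hat h|^2\,\Omega\le C\Big(NT^{-4}+D^4\sum_i\rho_i^{-4}\Big)=:\Xi.\tag{C.4}$$

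**Step 3: comparison with the field.** Let $\nu$ be a functional as in the definition of $\|S\|_{\mathcal X}$. The functions $S$ and $10\,h\circ A$ agree near every query point. By the Cauchy–Schwarz inequality and (C.4),
$$\nu(S)^2=100\,\Big|\int\hat h(\xi)\,\nu\big(e^{\mathrm i\langle\xi,A\cdot\rangle}\big)\,d\xi\Big|^2\le100\,\Xi\int\big|\nu\big(e^{\mathrm i\langle\xi,A\cdot\rangle}\big)\big|^2\frac{d\xi}{\Omega(\xi)}.$$
Since $\mathbb E_Ae^{\mathrm i\langle\xi,Ax\rangle}=e^{-\|\xi\|^2\|x\|^2/(2d)}$, the expectation of the last integral over all $A$ is $d^{-1}\log^3d\cdot\operatorname{Var}\nu(W)$. Averaging over good matrices yields
$$\|S\|_{\mathcal X}^2\le200\,\Xi\,d^{-1}\log^3d.$$

Finally, $N^{8/K}\le d^{2\delta}$. By (C.3), the expectation of this bound on the event (C.2) is at most
$$C\log^{10}d\cdot\big(d^{-2\delta}+d^{\delta-1/4}\big)=o(d^{-\delta}),$$
because $\delta<1/8$. Markov's inequality completes the proof. ∎

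### Proof of Lemma 4.5

Condition on the random seed. Stop the procedure just before any query that would make $\|S\|_{\mathcal X}$ exceed $b$.

Regard each answer as a finite list of scalar linear observations. Orthonormalize the observed functionals in order, using the inner product $\operatorname{Cov}(\nu(W),\nu'(W))$, and call the results $\nu_1,\nu_2,\dots$. Each $\nu_i$ is determined by the earlier observations. A residual functional of variance zero vanishes on $S$, because $\|S\|_{\mathcal X}$ is finite, and so it can be discarded.

Conditionally on the past, the $i$th normalized observation has law $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\nu_i(S),1)$ under $P_1$. Along every stopped transcript, $\sum_i\nu_i(S)^2=\|S\|_{\mathcal X}^2\le b^2$.

By the chain rule, the Kullback–Leibler divergence between the two stopped transcripts is at most $b^2/2$. By Pinsker's inequality, their total variation distance is at most $b/2$. Applying this to the event that $E$ occurs without an early stop proves the lemma. ∎
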